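# Distribution-free Rank Correlation Estimation for High-dimensional Compositional Data

Claude

*Autonomous unpublished manuscript*

Co-occurrence and co-exclusion of microbial taxa are properties of absolute abundances, but sequencing reveals only proportions. Existing guarantees for this problem work with log-ratios and require moments of the log-abundances. Rank correlations need no moments, but the ranks are scrambled by the unknown sample totals. We prove that the ranks can nevertheless be recovered, for every distribution of the abundances, including those with zeros and arbitrarily heavy tails. Apart from sampling error, the squared ranking errors summed over all taxa are at most four times the top eigenvalue of the Kendall's tau matrix. Suppose this matrix has at most $s\le p^{\gamma}$ nonzero entries per row, where $\gamma<1$, and that a fraction of order $\epsilon$ of each column of the data is corrupted. We show that the minimax spectral norm error outside the $N$ worst taxa is of order $s\min\{1,\sqrt{\log p/n}+\epsilon+\sqrt{s/N}\}$. We also determine the minimax Frobenius rate and attain it by a semidefinite program. The term $\sqrt{s/N}$ is the exact price of observing only compositions. Below this level, skewness can make co-occurrence and co-exclusion produce identical data.

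## 1 Introduction

A microbiome study records the proportions of $p$ taxa in $n$ samples, and aims to learn which taxa rise and fall together in absolute abundance. Following Aitchison (1982), this is usually posed as estimation of the basis covariance matrix, that is, the covariance matrix of the latent log-abundances. SparCC (Friedman and Alm, 2012), CCLasso (Fang et al., 2015) and REBACCA (Ban et al., 2015) estimate it under sparsity. Cao et al. (2019) showed that a sparse basis covariance is close to the centered log-ratio covariance, and obtained rates for sub-Gaussian log-abundances. Molstad et al. (2024) analyzed a direct penalized estimator, and Zhang et al. (2023) treated precision matrices.

Abundance data are heavy-tailed and skewed, and they contain outliers and zeros. He et al. (2020) therefore replaced sample means by medians of means. They obtained the usual thresholding rate $s(\log p/n)^{(1-q)/2}$ (Bickel and Levina, 2008; Cai and Zhou, 2012) under bounded fourth moments; see also Li et al. (2023). Their experiments go well beyond this assumption. They include a $t$ distribution with infinite fourth moment and a gut data set with zeros.

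For unconstrained data, the standard way to dispense with moments is to use ranks (Liu et al., 2012; Xue and Zou, 2012; Jurczak, 2014). He et al. (2020) pointed out that this literature does not address the unit-sum constraint. The difficulty is that ranking the samples by the abundance of one taxon requires the unknown total of every sample. In practice, rank correlations are computed after a log-ratio type normalization (Yoon et al., 2019; Lin et al., 2022), which brings the moments back. For example, if the log-abundances are independent standard Cauchy variables, their average is standard Cauchy for every $p$. Kendall's tau between any two centered log-ratios then tends to a positive constant, although all taxa are independent. We know of no result that identifies ranks or rank correlations from compositions without conditions on the marginal distributions.

This article gives such a result and determines its accuracy. Let $K$ be the Kendall's tau matrix of the absolute abundances.

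1. **Ranks are recoverable under every distribution.** We construct a normalization whose ranking error for taxon $j$ is at most $r_j+C(\sqrt{\log p/n}+\epsilon)$, where $\sum_j r_j^2\le4\|K\|_2$ (Theorem 4.1). There is no factor of $p$ in the last bound.
2. **The thresholding rate needs no moments.** For sparse $K$ and uncorrupted data, the rate $s(\log p/n)^{(1-q)/2}$ and sign recovery hold outside a set of at most $4sn/\log p$ taxa (Theorem 4.2).
3. **Polynomial time suffices.** A semidefinite program attains the optimal Frobenius rate (Theorem 4.3). For uncorrupted data, an iterated median method attains the optimal number of exceptional taxa up to a logarithm (Theorem 4.4).
4. **The rates are sharp.** For exactly sparse $K$ we prove matching lower bounds for the sampling, corruption and identification errors (Theorem 4.5). In particular, exceptional taxa cannot be avoided.

Some ingredients have precedents. Medians of ratios are a standard normalization (Anders and Huber, 2010), and Chen, Reeve et al. (2018) compute them for each pair of samples. Wang (2023) renormalizes on a shrinking set of taxa to test differential abundance. Searching for a version of the data that is balanced in every direction, or has a small top eigenvalue, is an idea from robust mean estimation (Diakonikolas et al., 2016; Steinhardt et al., 2018). What makes it work here is that a wrong normalization moves all the comparisons between two samples in the same direction.

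Throughout, $n,p\ge2$ and $\lambda=\sqrt{\log p/n}$. Signs and inequalities for vectors are coordinatewise, with $\operatorname{sgn}(0)=0$. The vector $\mathbf 1_A$ is the indicator of $A\subseteq[p]=\{1,\dots,p\}$. The spectral, Frobenius and entrywise maximum norms of a matrix are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The spectral norm after discarding the $N$ worst taxa is
$$\|M\|_{2,N}=\min_{|S|\le N}\|M_{S^c\times S^c}\|_2 .$$
The symbol $\mathbb U$ denotes the average over all pairs $1\le k<l\le n$. The letters $c$ and $C$ denote positive absolute constants.

Section 2 proves the identification inequality, Section 3 defines the estimators, and Section 4 states their properties. Section 5 discusses limitations. The remaining proofs are in the Appendix.

## 2 Preliminaries

Let the basis $Z$ have any distribution on $[0,\infty)^p\setminus\{0\}$, and let $X=Z/\sum_jZ_j$ be its composition. With $Z'$ an independent copy of $Z$, put
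$$\sigma=\operatorname{sgn}(Z-Z'),\qquad K=(\tau_{ij})=E\,\sigma\sigma^\top .$$
Thus $\tau_{ij}$ is the probability that taxa $i$ and $j$ change in the same direction between two samples, minus the probability that they change in opposite directions. It always exists, and it vanishes for independent taxa.

We consider the sparsity condition
$$\max_i\sum_{j=1}^p|\tau_{ij}|^q\le s,\qquad 0\le q<1, \tag{2.1}$$
with $0^0=0$. Since $|\tau_{ij}|\le1$, it implies $\|K\|_2\le s$.

If $\log Z$ is elliptical with continuous marginals, its correlation matrix has entries $\sin(\pi\tau_{ij}/2)$ (Lindskog et al., 2003). In that case $K$ has the same zeros and signs as the basis covariance, and entrywise bounds for $K$ carry over to the basis correlations with a factor $\pi/2$.

Two compositions $x,x'$ do not determine $\sigma$, but they confine it to the set
$$\mathcal C(x,x')=\{\operatorname{sgn}(x-tx'):t>0\}.$$
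This set has at most $2p+1$ elements. Every coordinate is nonincreasing in $t$, so the set is totally ordered. Hence, for $v,v'\in\mathcal C(x,x')$ and every $w\ge0$,
$$\sum_jw_j|v_j-v_j'|=|w^\top v-w^\top v'|\le|w^\top v|+|w^\top v'| . \tag{2.2}$$
We also use the elementary bound
$$|v_iv_j-v_i'v_j'|\le|v_i-v_i'|+|v_j-v_j'|,\qquad v,v'\in[-1,1]^p. \tag{2.3}$$

Two bases with the same law of composition can be coupled so that their compositions are equal, by drawing their totals conditionally on $X$. The next lemma shows that they then rank the samples in nearly the same way.

**Lemma 2.1.** *Let $Z$ and $Z^\dagger$ have the same composition almost surely. Define $\sigma,\sigma^\dagger$ and $K,K^\dagger$ from two independent copies of $(Z,Z^\dagger)$, and put $d_j=E|\sigma_j-\sigma_j^\dagger|$. Then*
$$\|d\|_2\le\|K\|_2^{1/2}+\|K^\dagger\|_2^{1/2},\qquad|\tau_{ij}-\tau_{ij}^\dagger|\le d_i+d_j .$$

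*Proof.* Apply (2.2) with $w=d$ and take expectations. This gives
$$\|d\|_2^2\le E|d^\top\sigma|+E|d^\top\sigma^\dagger|\le(d^\top Kd)^{1/2}+(d^\top K^\dagger d)^{1/2},$$
which implies the first claim. The second follows from (2.3). ∎

The first inequality is an equality for $Z=V\mathbf 1$ and $Z^\dagger=V^{-1}\mathbf 1$, with $V>0$ continuous. The lemma is a counterpart for ranks of Proposition 1 of Cao et al. (2019). It suggests that any normalization making the taxa weakly correlated will do.

## 3 Rank Correlation Estimators for Compositional Data

We observe compositions $X_1,\dots,X_n$ and are given a corruption level $\epsilon\in[0,1]$, which is zero for clean data. We define three pilot estimators of $K$. None of them uses $s$ or $q$, takes logarithms of the data, or replaces zeros.

**Balanced normalization.** For candidate totals $t\in(0,\infty)^n$, let $\sigma_{kl}(t)=\operatorname{sgn}(t_kX_k-t_lX_l)$. With $\nu=7\lambda+\epsilon$, define the imbalance
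$$D(t)=\max_{w\ge0,\ \|w\|_2\le1}\big\{\mathbb U|w^\top\sigma_{kl}(t)|-\nu\|w\|_1\big\}.$$
This function takes finitely many values. Let $\hat t$ minimize it, and set
$$\tilde K^{\rm bal}=\mathbb U\,\sigma_{kl}(\hat t)\sigma_{kl}(\hat t)^\top .$$
This is the ordinary sample Kendall matrix of the vectors $\hat t_kX_k$.

**Spectral normalization.** To obtain a convex problem, we let each pair of samples have its own randomized normalization. For $k<l$ and $v\in\mathcal C(X_k,X_l)$, introduce a weight $\mu_{klv}\ge0$ and a corrected sign vector $y_{klv}\in[-1,1]^p$. Solve
$$\begin{aligned}
\text{minimize}\quad&\Big\|\sum_{k,l,v}\mu_{klv}\,y_{klv}y_{klv}^\top\Big\|_2\\
\text{subject to}\quad&\sum_v\mu_{klv}=\binom n2^{-1}\ \ (k<l),\qquad\max_j\sum_{k,l,v}\mu_{klv}|y_{klv,j}-v_j|\le\epsilon ,
\end{aligned} \tag{3.1}$$
and set $\tilde K^{\rm sdp}=\sum_{k,l,v}\mu_{klv}vv^\top$. For $\epsilon=0$, this chooses the normalization whose Kendall matrix has the smallest top eigenvalue.

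Problem (3.1) is a semidefinite program of polynomial size. Let $W$ have columns $\mu_{klv}y_{klv}$. The constraints are polyhedral in $(\mu,W)$, and the objective is at most $\Lambda$ exactly when
$$\begin{pmatrix}\Lambda I&W\\W^\top&\operatorname{diag}(\mu)\end{pmatrix}\succeq0 .$$

**Iterated medians.** Fix a tolerance $u\in(0,1]$. For a nonempty $A\subseteq[p]$ and a pair $(x,x')$, define two vectors.

- The vector $v^A$ minimizes $|\mathbf 1_A^\top v|$ over $\mathcal C(x,x')$, with ties broken by a fixed rule. This is normalization by the median ratio within $A$.
- The vector $o^A$ is the largest element minus the smallest element of $\{v\in\mathcal C(x,x'):|\mathbf 1_A^\top v|\le u|A|\}$, and is zero if that set is empty. It marks the taxa whose sign is sensitive to a small imbalance.

By construction,
$$0\le o_j^A\le2,\qquad\sum_{j\in A}o_j^A\le2u|A| . \tag{3.2}$$

Let $L=\lfloor\log_2p\rfloor+1$ and $n_0=\lfloor n/(4L)\rfloor$. Using each sample at most once, form $L$ batches of $n_0$ pairs and a final batch of $\lfloor n/4\rfloor$ pairs. Start from $A_1=[p]$, and let $A_{\ell+1}$ consist of the $j\in A_\ell$ for which the average of $o_j^{A_\ell}$ over batch $\ell$ exceeds $4u$. By (3.2), $|A_{\ell+1}|\le|A_\ell|/2$, so $A_{L+1}$ is empty.

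For $j\in A_\ell\setminus A_{\ell+1}$, put $\tilde\sigma_j=v_j^{A_\ell}$. Let $\tilde K^{\rm med}$ be the average of $\tilde\sigma\tilde\sigma^\top$ over the final batch. The whole computation takes $O(np^2)$ operations.

**Sparsification.** Given a pilot $\tilde K=(\tilde\tau_{ij})$, let $T_\eta(\tilde K)$ be its soft-thresholded version, with entries $\operatorname{sgn}(\tilde\tau_{ij})(|\tilde\tau_{ij}|-\eta)_+$. For an integer $s$, let $\Pi_s(\tilde K)$ be a nearest matrix in Frobenius norm with at most $s$ nonzero entries in each row and column. Finding it is a maximum weight bipartite $b$-matching problem with weights $\tilde\tau_{ij}^2$, so it takes polynomial time.

## 4 Theoretical Analysis

We use the following assumptions.

**Assumption A.** The vectors $Z_1,\dots,Z_n$ are independent copies of $Z$, whose law on $[0,\infty)^p\setminus\{0\}$ is arbitrary.

**Assumption B.** Each $X_k$ is the composition of some $Z_k^*\in[0,\infty)^p\setminus\{0\}$. The signs $\sigma_{kl}^*=\operatorname{sgn}(Z_k^*-Z_l^*)$ and $\sigma_{kl}^0=\operatorname{sgn}(Z_k-Z_l)$ satisfy
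$$\max_j\mathbb U|\sigma_{kl,j}^*-\sigma_{kl,j}^0|\le\epsilon .$$

**Assumption C.** The matrix $K$ satisfies (2.1).

The $Z_k^*$ may depend on the entire clean sample. Assumption B holds if an adversary replaces up to $\epsilon n/4$ entries in each column, because this affects a fraction at most $\epsilon/2$ of the pairs. Every sample may therefore contain outliers. The assumption also covers rounding, censoring or counting noise that changes few comparisons for each taxon.

The first theorem recovers the ranks. It does not need sparsity.

**Theorem 4.1.** *Suppose that Assumptions A and B hold. With probability at least $1-3p^{-2}$, there is a vector $r\ge0$ with*
$$\sum_{j=1}^pr_j^2\le4\|K\|_2$$
*such that, for all $i$ and $j$,*
$$\mathbb U|\sigma_{kl,j}(\hat t)-\sigma_{kl,j}^0|\le r_j+14\lambda+3\epsilon, \tag{4.1}$$
$$|\tilde\tau_{ij}^{\rm bal}-\tau_{ij}|\le r_i+r_j+33\lambda+6\epsilon . \tag{4.2}$$

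The left side of (4.1) is at least the fraction of sample pairs that are wrongly ordered for taxon $j$. For each $u>0$, at most $4\|K\|_2/u^2$ taxa have $r_j>u$. This leads to spectral norm convergence and sign recovery.

**Theorem 4.2.** *Suppose that Assumptions A, B and C hold. Fix $u>0$, and let $\eta=33\lambda+6\epsilon+2u$ and $\hat K=T_\eta(\tilde K^{\rm bal})$. With probability at least $1-3p^{-2}$, there is a set $S$ with $|S|\le4s/u^2$ such that*
$$\|(\hat K-K)_{S^c\times S^c}\|_2\le s\min(1,2\eta)^{1-q}.$$
*On the same event, for all $i,j\notin S$, we have $\operatorname{sgn}\hat\tau_{ij}=\operatorname{sgn}\tau_{ij}$ whenever $\tau_{ij}=0$ or $|\tau_{ij}|>2\eta$.*

For $\epsilon=0$ and $u=\lambda$, these are the rate and the signal strength in Theorems 4.2 and 4.3 of He et al. (2020). Here they hold for the rank correlations of all but $4sn/\log p$ taxa, whatever the distribution.

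The next two theorems concern the polynomial-time estimators.

**Theorem 4.3.** *Suppose that Assumptions A and B hold. With probability at least $1-3p^{-2}$, there is a vector $r\ge0$ with $\sum_jr_j^2\le8\|K\|_2+36p\lambda^2$ such that*
$$|\tilde\tau_{ij}^{\rm sdp}-\tau_{ij}|\le r_i+r_j+5\lambda+6\epsilon\qquad\text{for all }i,j. \tag{4.3}$$
*If Assumption C also holds with $q=0$ and an integer $s$, then on the same event*
$$\frac1p\|\Pi_s(\tilde K^{\rm sdp})-K\|_F^2\le Cs\min\Big\{1,\ \frac{\log p}n+\epsilon^2+\frac sp\Big\}.$$

The proof shows that any feasible point of (3.1) with objective within $1$ of the optimum gives the same Frobenius rate.

**Theorem 4.4.** *Suppose that Assumption A holds, that $X_k$ is the composition of $Z_k$, and that $n\ge4$.*

*(a) Let $n_0u\ge6\log p$. With probability at least $1-4p^{-2}$, there is a set $S$ such that*
$$|S|\le\frac{\|K\|_2}{u^2}\Big(5+2\log_2\frac1u\Big),\qquad\max_{i,j\notin S}|\tilde\tau_{ij}^{\rm med}-\tau_{ij}|\le18u+8\lambda .$$

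*(b) Let $u=\lambda\le1$. Suppose that $\max_jE\,o_j^{[p]}(X,X')\le\kappa\lambda$ and $\|K\|_2\le p\lambda^3$. Let $\tilde K$ be the one-step version of $\tilde K^{\rm med}$, which uses $\tilde\sigma=v^{[p]}$. Then $\|\tilde K-K\|_{\max}\le(2\kappa+12)\lambda$ with probability at least $1-2p^{-2}$.*

Part (a) permits $u=\lambda$ once $n\ge C\log^3p$. By Lemma A.2 below, the entrywise bounds in Theorems 4.3 and 4.4 give spectral norm and sign guarantees after thresholding.

In part (b) there are no exceptional taxa. Its first condition says that no taxon lies near the median ratio much more often than average, and it involves only the observable law. By (3.2), it holds with $\kappa=2$ if the law of $Z$, after rescaling each taxon by a constant, is invariant under a transitive group of permutations. The Cauchy example of Section 1 is one such law.

We now turn to lower bounds. Below, the supremum is over all distributions and corruptions satisfying Assumptions A, B and C with $q=0$.

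**Theorem 4.5.** *There are absolute constants $c_0,c>0$ such that, for all integers $2\le s\le c_0p$ and $1\le N\le c_0p$, every estimator $\hat K$ satisfies*
$$\sup\Pr\Big\{\|\hat K-K\|_{2,N}\ge cs\min\Big(1,\sqrt{\tfrac{\log(p/s)}n}+\epsilon+\sqrt{\tfrac sN}\Big)\Big\}\ge\frac14,$$
$$\sup\Pr\Big\{\frac1p\|\hat K-K\|_F^2\ge cs\min\Big(1,\tfrac{\log(p/s)}n+\epsilon^2+\tfrac sp\Big)\Big\}\ge\frac14 .$$

Combining this with Theorem 4.3, and with Theorem 4.2 at $u=2\sqrt{s/N}$, gives the minimax rates.

**Corollary 4.6.** *Fix $\gamma\in(0,1)$. In the setting of Theorem 4.5, let $s\le p^\gamma$. Up to constants depending only on $\gamma$, the minimax rates in probability for $\|\hat K-K\|_{2,N}$ and $p^{-1}\|\hat K-K\|_F^2$ are, respectively,*
$$s\min\Big\{1,\sqrt{\frac{\log p}n}+\epsilon+\sqrt{\frac sN}\Big\}\qquad\text{and}\qquad s\min\Big\{1,\frac{\log p}n+\epsilon^2+\frac sp\Big\}.$$

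The lower bounds involving $n$ and $\epsilon$ hold even when the basis is observed. So when $s\le p\log p/n$, compositions give the same Frobenius rate as absolute abundances. Taking $N\le s$ shows that no estimator is uniformly consistent in the full spectral norm over this class.

The identification terms do not come from heavy tails. When $s$ is even and divides $p$, the proof gives two bases in which all $p$ log-abundances have the same marginal law, a skewed mixture of two normals. Their compositions have the same distribution. Yet of order $ps$ pairs of taxa have $\tau_{ij}\ge c\sqrt{s/p}$ under one basis and $\tau_{ij}\le-c\sqrt{s/p}$ under the other.

## 5 Discussion

Weak rank correlation alone is enough to recover the ranks of most taxa from compositions, and Corollary 4.6 gives the exact order of what is lost.

The results have several limits. The target is Kendall's tau, which does not determine the basis covariance in general. The exceptional set is bounded in size but is not reported by the estimators. The lower bounds are for $q=0$ only. We do not know how to minimize $D(t)$ in polynomial time, or whether an efficient method can remove the logarithm in Theorem 4.4(a). Finally, the constants are conservative, and we have not carried out a numerical study.

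## Appendix: Proofs of Main Theorems

We begin with two lemmas. Let $K^0=\mathbb U\,\sigma_{kl}^0\sigma_{kl}^{0\top}$ be the sample Kendall matrix of the clean basis.

**Lemma A.1.** *Under Assumption A, the following statements fail with probability at most $2p^{-2}$, $p^{-2}$ and $p^{-2}$, respectively.*

*(i) $\|K^0-K\|_{\max}\le5\lambda$.*

*(ii) $\mathbb U|w^\top\sigma_{kl}^0|\le\|K\|_2^{1/2}\|w\|_2+7\lambda\|w\|_1$ for all $w\ge0$.*

*(iii) $\|K^0\|_2\le2\|K\|_2+9p\lambda^2$.*

*Proof.* Let $m=\lfloor n/2\rfloor\ge n/3$, and let $\sigma^{(1)},\dots,\sigma^{(m)}$ be independent copies of $\sigma$. A U-statistic of order two is the average, over all orderings of the sample, of its kernel's mean on $m$ disjoint pairs (Hoeffding, 1963). By Jensen's inequality, the expectation of a convex function of it is at most the corresponding expectation for $m$ independent pairs.

(i) By Hoeffding's inequality for U-statistics, each entry deviates by more than $5\lambda$ with probability at most $2\exp(-25m\lambda^2/2)\le2p^{-4}$. A union bound finishes the proof.

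(ii) Let $Q$ be the supremum of $\mathbb U|w^\top\sigma_{kl}^0|-E|w^\top\sigma|$ over $w\ge0$ with $\|w\|_1=1$. Let $\xi_1,\dots,\xi_m$ be independent random signs. The reduction above, followed by symmetrization, contraction and the sub-Gaussian maximal inequality (Boucheron et al., 2013), gives
$$EQ\le2E\max_j\frac1m\sum_{i=1}^m\xi_i\sigma_j^{(i)}\le2\sqrt{\frac{2\log p}m}\le5\lambda .$$
Changing one $Z_k$ changes $Q$ by at most $2/n$. The bounded differences inequality therefore gives $\Pr(Q>7\lambda)\le\exp(-2n\lambda^2)=p^{-2}$. The claim follows from $E|w^\top\sigma|\le(w^\top Kw)^{1/2}$ and homogeneity.

(iii) Independent positive semidefinite matrices $M_i$ with $\|M_i\|_2\le1$ satisfy
$$E\operatorname{tr}\exp\Big(\sum_iM_i\Big)\le\operatorname{tr}\exp\Big((e-1)\sum_iEM_i\Big)$$
(Tropp, 2012, Lemmas 3.4 and 5.8). Take $M_i=\sigma^{(i)}\sigma^{(i)\top}/p$. Since $\operatorname{tr}\exp$ is convex,
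$$E\exp(m\|K^0\|_2/p)\le E\operatorname{tr}\exp(mK^0/p)\le p\exp(2m\|K\|_2/p).$$
By Markov's inequality, $\|K^0\|_2\le2\|K\|_2+3p\log p/m$ with probability at least $1-p^{-2}$. ∎

**Lemma A.2.** *(i) Let $\alpha\ge0$, and suppose that $w^\top d\le\alpha\|w\|_2+\beta\|w\|_1$ for all $w\ge0$. Then the vector with entries $r_j=(d_j-\beta)_+$ satisfies $\|r\|_2\le\alpha$.*

*(ii) Suppose that (2.1) holds and that $|\tilde\tau_{ij}-\tau_{ij}|\le\eta$ for all $i,j\notin S$. Then $T_\eta(\tilde K)$ has the spectral norm and sign properties stated in Theorem 4.2.*

*Proof.* (i) Taking $w=r$ gives $\|r\|_2^2=r^\top d-\beta\|r\|_1\le\alpha\|r\|_2$.

(ii) For $i,j\notin S$, the thresholded entry lies between $0$ and $\tau_{ij}$, and is within $2\eta$ of $\tau_{ij}$. This proves the sign property. It also bounds the error of the entry by
$$\min(|\tau_{ij}|,2\eta)\le|\tau_{ij}|^q\min(1,2\eta)^{1-q}.$$
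Summing over a row or a column gives the spectral norm bound. ∎

### Proof of Theorem 4.1

Work on the events (i) and (ii) of Lemma A.1. Let $t_k^*=\sum_jZ_{kj}^*$, so that $\sigma_{kl}(t^*)=\sigma_{kl}^*$. By Assumption B, for every $w\ge0$,
$$\mathbb U|w^\top\sigma_{kl}^*|\le\mathbb U|w^\top\sigma_{kl}^0|+\epsilon\|w\|_1\le\|K\|_2^{1/2}\|w\|_2+\nu\|w\|_1 .$$
Therefore $D(\hat t)\le D(t^*)\le\|K\|_2^{1/2}$.

Put $d_j=\mathbb U|\sigma_{kl,j}(\hat t)-\sigma_{kl,j}^*|$. Both $\sigma_{kl}(\hat t)$ and $\sigma_{kl}^*$ belong to $\mathcal C(X_k,X_l)$. By (2.2) and homogeneity, for every $w\ge0$,
$$w^\top d\le\mathbb U|w^\top\sigma_{kl}(\hat t)|+\mathbb U|w^\top\sigma_{kl}^*|\le2\|K\|_2^{1/2}\|w\|_2+2\nu\|w\|_1 .$$
Lemma A.2(i) now gives $d_j\le r_j+2\nu$, with $\|r\|_2^2\le4\|K\|_2$. Adding the distance $\epsilon$ between $\sigma^*$ and $\sigma^0$ proves (4.1).

By (2.3) and (4.1), the $(i,j)$ entry of $\tilde K^{\rm bal}-K^0$ is at most $r_i+r_j+28\lambda+6\epsilon$ in absolute value. Lemma A.1(i) then gives (4.2). ∎

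### Proof of Theorem 4.2

On the event of Theorem 4.1, let $S=\{j:r_j>u\}$. Then $|S|\le4\|K\|_2/u^2\le4s/u^2$. By (4.2), the entrywise error on $S^c\times S^c$ is at most $\eta$, so Lemma A.2(ii) applies. ∎

### Proof of Theorem 4.3

Work on the events (i) and (iii) of Lemma A.1. For each pair $(k,l)$, put all its weight on $v=\sigma_{kl}^*$ and take $y=\sigma_{kl}^0$. This point is feasible for (3.1) by Assumption B. Hence the optimal value is at most $\|K^0\|_2$.

Let $\mathbb M$ denote averaging over $(k,l,v)$ with the optimal weights, and put $d_j=\mathbb M|v_j-\sigma_{kl,j}^*|$. For $w\ge0$, use (2.2), then the last constraint in (3.1) and Assumption B, and then the Cauchy–Schwarz inequality:
$$\begin{aligned}
w^\top d&\le\mathbb M|w^\top v|+\mathbb U|w^\top\sigma_{kl}^*|\\
&\le\mathbb M|w^\top y_{klv}|+\mathbb U|w^\top\sigma_{kl}^0|+2\epsilon\|w\|_1\\
&\le2\|K^0\|_2^{1/2}\|w\|_2+2\epsilon\|w\|_1 .
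\end{aligned}$$
By Lemma A.2(i), $d_j\le r_j+2\epsilon$, where $\|r\|_2^2\le4\|K^0\|_2\le8\|K\|_2+36p\lambda^2$. Thus $\mathbb M|v_j-\sigma_{kl,j}^0|\le r_j+3\epsilon$. Now (2.3) and Lemma A.1(i) give (4.3).

For the second claim, let $\Delta=\Pi_s(\tilde K^{\rm sdp})-K$ and $R=\tilde K^{\rm sdp}-K$. Since $K$ is a candidate in the projection, $\|\Delta-R\|_F\le\|R\|_F$. Hence $\|\Delta\|_F^2\le2\langle\Delta,R\rangle$.

The support of $\Delta$ has at most $2s$ elements in each row and column. With $\beta=5\lambda+6\epsilon$, the Cauchy–Schwarz inequality and (4.3) give
$$\|\Delta\|_F^2\le4\sum_{(i,j):\,\Delta_{ij}\ne0}(r_i+r_j+\beta)^2\le48s\|r\|_2^2+24sp\beta^2 .$$
We also have $\|\Delta\|_F^2\le4sp$, because both $K$ and the projection have at most $sp$ nonzero entries, all in $[-1,1]$. The claim follows from $\|K\|_2\le s$. ∎

### Proof of Theorem 4.4

**Step I: a fixed reference set.** Fix a nonempty $A$, and consider an independent pair $(Z,Z')$. Put $H=|\mathbf 1_A^\top\sigma|$, so that $EH^2\le\|K\|_2|A|$. Since $\sigma\in\mathcal C(X,X')$, we have $|\mathbf 1_A^\top v^A|\le H$. It follows from (2.2) that $\sum_{j\in A}|v_j^A-\sigma_j|\le2H$.

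If $H\le u|A|$, both $v^A$ and $\sigma$ lie in the set defining $o^A$, and so $|v_j^A-\sigma_j|\le o_j^A$. Hence
$$E|v_j^A-\sigma_j|\le Eo_j^A+\rho_j^A,\qquad\text{where }\ \rho_j^A=E\big\{|v_j^A-\sigma_j|\,I(H>u|A|)\big\}. \tag{A.1}$$
The remainders satisfy
$$\sum_{j\in A}\rho_j^A\le\frac{2EH^2}{u|A|}\le\frac{2\|K\|_2}u,\qquad\rho_j^A\le2\Pr(H>u|A|)\le\frac{2\|K\|_2}{u^2|A|}. \tag{A.2}$$

**Step II: the final batch.** Condition on the first $L$ batches. The map $\tilde\sigma$ is then fixed, and the final batch contains $\lfloor n/4\rfloor\ge n/7$ independent pairs. By Hoeffding's inequality, a union bound and (2.3), with probability at least $1-2p^{-2}$,
$$|\tilde\tau_{ij}-\tau_{ij}|\le E|\tilde\sigma_i-\sigma_i|+E|\tilde\sigma_j-\sigma_j|+8\lambda\qquad\text{for all }i,j. \tag{A.3}$$
The expectations here are over a new pair. In part (b), (A.1) and (A.2) with $A=[p]$ bound each of them by $(\kappa+2)\lambda$. This proves (b).

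**Step III: the exceptional set.** The set $A_\ell$ is independent of batch $\ell$. Condition on it, and take $j\in A_\ell$ with $Eo_j^{A_\ell}>8u$. The multiplicative Chernoff bound for $o_j^{A_\ell}/2\in[0,1]$ shows that $j\notin A_{\ell+1}$ with probability at most $\exp(-n_0u/2)\le p^{-3}$.

Since $\sum_\ell|A_\ell|\le2p$, with probability at least $1-2p^{-2}$ we have $Eo_j^{A_\ell}\le8u$ for all $\ell$ and all $j\in A_\ell\setminus A_{\ell+1}$. Let
$$S=\bigcup_\ell\{j\in A_\ell\setminus A_{\ell+1}:\rho_j^{A_\ell}>u\}.$$
For $j\notin S$, (A.1) gives $E|\tilde\sigma_j-\sigma_j|\le9u$. The error bound in (a) now follows from (A.3).

It remains to count $S$, for which we use (A.2).

- Levels with $|A_\ell|\ge2\|K\|_2/u^3$ contribute nothing.
- Levels with $|A_\ell|\le\|K\|_2/u^2$ are nested, so together they contribute at most $\|K\|_2/u^2$ taxa.
- The sizes at least halve at each step, so there are at most $2+\log_2(1/u)$ other levels. Each contributes at most $2\|K\|_2/u^2$ taxa.

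Adding these contributions proves (a). ∎

### Proof of Theorem 4.5

Let $a=\lfloor s/2\rfloor\ge s/3$ and $B_*=\lfloor p/(2a)\rfloor\ge p/(4a)$. Taking $c_0$ small makes $B_*$ larger than any given constant.

In each construction, $Y=\log Z$ consists of $a$ copies of each of $2B$ variables $U_1,V_1,\dots,U_B,V_B$, followed by $p-2aB$ further variables. Each $U$ will be matched to one $V$, and all other pairs of distinct variables will be independent. Every row of $K$ then has at most $2a\le s$ nonzero entries.

We use the following separation bound. Suppose there are at least $b$ disjoint groups of $2a$ taxa, and that within each group $K-K^\dagger$ has a constant $a\times a$ submatrix with entries of size at least $\delta$. If $N\le ab/8$, deleting $2N$ taxa removes at most $a/4$ taxa from one of these groups. Therefore
$$\|K-K^\dagger\|_F^2\ge ba^2\delta^2,\qquad\text{and}\qquad\|K-K^\dagger\|_{2,2N}\ge\tfrac34a\delta\ \text{ if }N\le ab/8. \tag{A.4}$$
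Moreover $\|K-K^\dagger\|_{2,2N}\le\|\hat K-K\|_{2,N}+\|\hat K-K^\dagger\|_{2,N}$. So the usual reduction from estimation to testing applies to both losses. It suffices to prove each of the three terms separately.

**Step I: identification.** Fix $2\le B\le B_*$ and put $M=p-2aB$. Let $G_1,\dots,G_{2B+M}$ be independent centered normal variables. The first $2B$ have variance $1$ and the others have variance $p$. Define
$$h^{-2}=2B+M/p\in[2B,2B+1],\qquad\bar G=h^2\sum_i\frac{G_i}{\operatorname{Var}G_i}.$$
Then $\operatorname{Cov}(G_i,\bar G)=\operatorname{Var}\bar G=h^2$ for all $i$. Consequently the reflection $G\mapsto G-2\bar G\mathbf 1$ preserves the law of $G$, and it changes $\bar G$ to $-\bar G$.

Let $\varpi$ be the Bernoulli$(1/3)$ mass function, and fix $\theta\in\{-1,1\}$. Given $G$, draw independent pairs $(\alpha_g,\beta_g)\in\{0,1\}^2$, for $g\le B$, with mass function
$$\varpi(x)\varpi(y)\Big\{1+\frac\theta4\operatorname{sgn}(\bar G)(3x-1)(3y-1)\Big\}.$$
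This function is nonnegative, and both of its marginals equal $\varpi$ whatever $G$ is. Set
$$U_g=G_{2g-1}+\alpha_g,\qquad V_g=G_{2g}+\beta_g,$$
and use the remaining $G_i$ as the further variables. Call the resulting law $P_\theta$.

Two Bernoulli variables with different indices $g$ are independent of each other and jointly independent of $G$. So all pairs of variables other than $(U_g,V_g)$ are independent, as required.

If $Y\sim P_1$, the reflection shows that $Y-2\bar G\mathbf 1\sim P_{-1}$. These two vectors give the same composition. Hence the data have the same law under $P_1$ and $P_{-1}$, for every $n$.

We next compute Kendall's tau $\tau_\theta$ of $(U_1,V_1)$. Let $E_0$ denote expectation under the law that makes $G_1,G_2,\alpha_1,\beta_1$ independent with the same marginals. Under $P_\theta$, these four variables have density $1+\theta\psi$ relative to that law, where
$$\psi=\frac{(3\alpha_1-1)(3\beta_1-1)}4\Big\{2\Phi\Big(\frac{h(G_1+G_2)}{\sqrt{1-2h^2}}\Big)-1\Big\}.$$
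The term in braces is $E(\operatorname{sgn}\bar G\mid G_1,G_2)$. Since $h\le1/2$, it equals $\sqrt{2/\pi}\,h(G_1+G_2)$ up to an error of $L^1$ norm $O(h^3)$.

Both $U_1$ and $V_1$ have density $f(x)=\frac23\phi(x)+\frac13\phi(x-1)$, where $\phi=\Phi'$ is the standard normal density. Let $F$ be the distribution function of $f$, and put $J=2F-1$. With primes denoting an independent copy,
$$\begin{aligned}
\tau_\theta&=E_0\big\{(1+\theta\psi)(1+\theta\psi')\operatorname{sgn}(U_1-U_1')\operatorname{sgn}(V_1-V_1')\big\}\\
&=2\theta E_0\{\psi J(U_1)J(V_1)\}+O(h^2)\\
&=\theta\sqrt{2/\pi}\,I_0I_1h+O(h^2).
\end{aligned}$$
Here
$$I_0=E_0\{(3\alpha_1-1)J(U_1)\}=\tfrac23E\{J(G_1+1)-J(G_1)\}>0 .$$
With $\phi_2$ the $N(0,2)$ density, Gaussian integration by parts gives
$$I_1=E_0\{(3\alpha_1-1)G_1J(U_1)\}=\tfrac43E\{f(G_1+1)-f(G_1)\}=\tfrac49\{\phi_2(1)-\phi_2(0)\}<0 .$$
It is the skewness of $f$ that makes $I_1$ nonzero. So there are absolute constants $B_0\ge2$ and $c>0$, with $B_0$ an integer, such that for $B\ge B_0$,
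$$\tau_1\le-cB^{-1/2},\qquad\tau_{-1}\ge cB^{-1/2}.$$

For the Frobenius loss, take $B=B_*$. Then (A.4) gives a squared separation of at least $cs^2$.

For the spectral loss, take $B=\max(B_0,\lceil8N/a\rceil)$. This is admissible because $2aB\le\max(sB_0,16N+s)\le p$ for small $c_0$. Then (A.4) gives a separation of at least $cs\min(1,\sqrt{s/N})$.

In both cases, every test errs with probability at least $1/2$ under one of the two laws.

**Step II: corruption.** This is a two-point argument of the kind used by Chen, Gao and Ren (2018). Take $B=B_*$, and let $Q_0$ make all the variables independent standard normal. To draw from $Q_1$, first draw from $Q_0$. Then, with probability $\zeta=\epsilon/16$, overwrite $V_g$ by $U_g$ for all $g$ at once. The required pairwise independence is preserved.

Kendall's tau of $(U_g,V_g)$ is $0$ under $Q_0$. Under $Q_1$ it is
$$\zeta^2+\tfrac23\zeta(1-\zeta)\ge\epsilon/24 .$$
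By Markov's inequality, at most $\epsilon n/4$ samples are overwritten with probability at least $3/4$. On that event, let the adversary restore them. The observed law is then within $1/4$ in total variation of the law of clean data from $Q_0$.

Every test therefore errs with probability at least $3/8$ under one of the two hypotheses. Since $N\le aB_*/8$ for small $c_0$, (A.4) gives the terms $s\epsilon$ and $s\epsilon^2$.

**Step III: sampling.** Take $B=B_*\ge64$ and
$$\varrho^2=\min\{1/2,\ \log B/(16n)\}.$$
For a permutation $\varphi$ of $[B]$, let $P_\varphi$ make the variables jointly normal with standard marginals. Set $\operatorname{Corr}(U_g,V_{\varphi(g)})=\varrho$, and set all other correlations to zero. Matched pairs have Kendall's tau $(2/\pi)\arcsin\varrho\ge2\varrho/\pi$.

At most $2^B\lfloor B/2\rfloor!$ permutations agree with a given one in more than $B/2$ places. Greedy selection therefore gives a family in which any two permutations differ in at least $B/2$ places, of size at least
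$$\frac{B!}{2^B\lfloor B/2\rfloor!}\ge(B/8)^{B/2}\ge B^{B/4}.$$
The Kullback–Leibler divergences satisfy
$$\mathrm{KL}(P_\varphi^{\otimes n},Q_0^{\otimes n})=-\frac{nB}2\log(1-\varrho^2)\le nB\varrho^2\le\frac{B\log B}{16}.$$
By Fano's inequality, every test on this family has maximal error probability at least
$$1-\frac{B\log B/16+\log2}{B\log B/4}\ge\frac12 .$$
Apply (A.4) with $b=B/2$ and $\delta=2\varrho/\pi$, which is allowed when $N\le p/64$. Since $\log B\ge c\log(p/s)$, this gives the two sampling terms and completes the proof. ∎
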